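# On the Cost of Continuity in Parametric Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the reachability probability of a simple parametric Markov chain (pMC) as a function on the closed cube of parameter values. Winkler, Junges, Pérez and Katoen showed that this function is lower semi-continuous and may jump where transitions vanish. We characterise exactly which functions arise. We then ask what it costs to compute the continuous extension from the open cube, when that extension exists. With one parameter, quadratically many states suffice. With two parameters, there may be no simple pMC for the extension. We construct pMCs with $k+2$ parameters and $O(n+k)$ states whose extension has a simple pMC, but only with more than $2^{n2^k}$ states. Finally, using a known lower bound for monotone circuits, we give pMCs with $m$ states and a growing number of parameters for which even the zero set of the extension requires simple parametric Markov decision processes of size $2^{m^{\Omega(1)}}$.

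## 1 Introduction

Markov chains and Markov decision processes describe systems whose steps are governed by chance. Leaving some probabilities unspecified gives their *parametric* variants (pMCs, pMDPs). In a *simple* model, every parametric step is the toss of a coin with unknown bias $x\in[0,1]$. The probability to reach a target is then a function on a cube, the *solution function*.

On the open cube, all instantiations share one graph and this function is rational. On the boundary, transitions vanish and the function may jump. For instance, a chain that waits for heads succeeds for every $x>0$ and fails for $x=0$. This jump is an artefact of the chain: skipping the wait removes it and changes nothing on the open cube.

Winkler, Junges, Pérez and Katoen [1, 2] prove that solution functions are lower semi-continuous, and continuous for acyclic pMCs. They also show that the boundary is often harmless for a single threshold. Synthesis under a strict lower bound has the same complexity on the open and on the closed cube. Moreover, on the open cube every threshold set of a pMC is a threshold set of an acyclic pMC, which has polynomial size if the number of parameters is fixed. The corresponding question for the whole function is: "If the probabilities on the open cube extend continuously to the boundary, does a pMC of similar size compute the extension?"

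This paper answers the question negatively; Table 1 gives an overview. We first determine how far lower semi-continuity can be strengthened, by characterising the solution functions of simple pMCs on the closed cube (Theorem 7). We then show that removing a jump may be impossible, and that otherwise it may cost doubly exponentially many states (Theorem 13). With two parameters, correcting the value at a single point can already cost exponentially many. A second construction gives a lower bound that withstands both non-determinism and multiplicative approximation (Theorem 16).

**Related work.** Simple pMCs are finite-state Bernoulli factories. Mossel and Peres [3] relate such factories, on the open domain, to quotients of polynomials with non-negative coefficients; Paes Leme and Schneider [4] revisit the multivariate case. Condition (S1) of Theorem 7 is this known description, applied to each face of the cube. The new part is the condition under which the faces fit together.

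Paes Leme and Schneider [5] characterise factories on the closed cube. Their factories have unbounded memory and must terminate almost surely, so they compute only continuous functions. The closest earlier separation of interior and boundary is due to Niazadeh, Paes Leme and Schneider [6], who rule out exponentially converging factories for sampling $k$-subsets once the boundary is included. We know of no earlier separation in the number of states.

We use Handelman's positivity theorems [7, 9], a signed variant of Chonev's encoding of polynomials [11, 1], and the monotone circuit bound of Cavalar *et al.* [14], which strengthens that of Babai, Gál and Wigderson [13]. Treating each Hamming weight separately in Section 6 is inspired by Berkowitz's slice functions [16].

## 2 Preliminaries

### 2.1 Parametric Markov models

We follow [1]. A *simple pMDP* $\mathcal M$ has finitely many states and actions, an initial state, a target set $T$, and a finite set $X$ of parameters. Each enabled state-action pair has either a constant distribution, or two successors with probabilities $x$ and $1-x$ for some $x\in X$. A *simple pMC* has one action per state. The *size* of a model is its number of states and transitions. Constants may be real. Our examples use rational constants, and our lower bounds hold against real ones.

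The *well-defined* instantiations are $\mathcal P^{\rm wd}=[0,1]^X$, and the *graph-preserving* ones are $\mathcal P^{\rm gp}=(0,1)^X$. For a pMC, $\mathit{sol}^{\mathcal M}\colon\mathcal P^{\rm wd}\to[0,1]$ is the probability to reach $T$. A *solution function* is a function of this form for some simple pMC. For a pMDP, $\mathit{minsol}$ and $\mathit{maxsol}$ are the minimum and maximum over all schedulers.

**Faces.** A *face* fixes some parameters to $0$ or $1$, and lets the remaining, *free* parameters range over $(0,1)$. All points of a face induce the same graph. We write $F\le G$ if $F$ lies in the closure of $G$, and call $U_F=\bigcup_{G\ge F}G$ the *star* of $F$.

The restriction of a function $f$ to $G$ is written $f_G$. We express it in the *odds* $z_i=x_i/(1-x_i)$ of the free parameters, which range over the open positive orthant. For $F\le G$, we also regard $f_F$ as a function on $G$ that ignores the additional free parameters.

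**Arcs.** Let $w\ne0$ be an integer vector indexed by the free parameters of $G$. An *arc of weight $w$* in $G$ has odds $z_it^{w_i}$, for a fixed $z$ and $t\downarrow0$. It converges to a point of the face $G_w$, obtained by setting $x_i=0$ if $w_i>0$ and $x_i=1$ if $w_i<0$. Its distance from the limit is $\Theta(t^{\mu(w)})$, where
$$\mu(w)=\min\{|w_i| : w_i\neq0\}.$$
Every face $F<G$ equals $G_w$ for some $w$.

### 2.2 Subtraction-free functions

A *posynomial* is a non-zero Laurent polynomial with non-negative coefficients. We write $g\succ0$, and call $g$ *subtraction-free*, if $g$ is a quotient of posynomials. We write $g\succeq0$ if $g\succ 0$ or $g=0$. Subtraction-free functions are closed under sums, products and quotients.

For a Laurent polynomial $p=\sum_ap_az^a\neq0$ and a real vector $w$, the *order* $\operatorname{ord}_wp$ is the least value of $\langle a,w\rangle$ with $p_a\ne0$. The *initial form* $\operatorname{in}_wp$ is the sum of the terms attaining it. We set $\operatorname{ord}_w0=\infty$. For quotients, orders are subtracted and initial forms are divided.

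Thus $t^{\operatorname{ord}_wg}\operatorname{in}_wg$ is the leading term of $g$ along a generic arc of weight $w$. In particular, if $g=O(t^a)$ along every such arc, then $\operatorname{ord}_wg\ge a$. If $g\succ0$, then $\operatorname{in}_wg\succ0$.

**Theorem 1** (Handelman [7, Thm. V.6], see also [8]). *Let $p\ne0$ be a Laurent polynomial. If $\operatorname{in}_wp$ is strictly positive on the open positive orthant for every real $w$, including $w=0$, then $p\succ0$.*

The next two lemmas are standard.

**Lemma 2.** *For a simple pMC with $m$ states and a face $G$, we have $\mathit{sol}_G=A/(A+B)$, where $A$ and $B$ are polynomials in the odds with non-negative coefficients and degree at most $m$.*

*Proof.* Call a state a root if it is in $T$ or cannot reach $T$ in the graph of $G$. A forest picks one outgoing transition at every other state, without creating a cycle. Its weight is the product of the chosen probabilities. By the forest formula [10, Ch. 6, §3], $\mathit{sol}_G$ is the weight of the forests that lead from the initial state to $T$, divided by the weight of all forests. At each non-root state that tosses a free parameter $x_i$, multiply both probabilities by $1+z_i$. They become $z_i$ and $1$, and the quotient is unchanged. ∎

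A *coin* is a simple pMC with two exits, heads and tails.

**Lemma 3** (cf. [3]). *Let $A$ and $B$ be non-negative combinations of products of factors $x_i$ and $1-x_i$. There is a coin that terminates almost surely, with heads probability $A/(A+B)$, wherever $A+B>0$, and that never terminates elsewhere. Its size is linear in the total number of terms and factors.*

*Proof.* Pick a term of $A$ or $B$ with probability proportional to its coefficient, and toss its factors. If all succeed, exit with heads for $A$ and tails for $B$. Otherwise restart. ∎

The lemma applies to polynomials in the odds after multiplying both by $\prod_i(1-x_i)^{d_i}$, where $d_i$ is the degree of $A+B$ in $z_i$.

## 3 Problem landscape

**Definition 4** (Repair). A simple pMC $\mathcal M$ has *removable discontinuities* if the restriction of $\mathit{sol}^{\mathcal M}$ to $\mathcal P^{\rm gp}$ has a continuous extension $\overline{\mathit{sol}}{}^{\mathcal M}$ to $\mathcal P^{\rm wd}$. A *repair* of $\mathcal M$ is a simple pMC whose solution function is this extension.

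| | One parameter | Two parameters | Arbitrarily many |
|---|---|---|---|
| A repair exists | always [Prop. 5] | not always [Ex. 10] | coETR-hard to decide [Thm. 15] |
| States of a repair | $O(n^2)$ [Prop. 5] | $>2^n$ [Thm. 13] | $>2^{2^n}$ [Thm. 13] |
| Size of a simple pMDP with the zeros of a repair | $O(1)$ [Rem. 19] | $O(1)$ [Rem. 19] | at least $2^{n^{\Omega(1)}}$ [Thm. 16] |

**Table 1.** The landscape for simple pMCs with $O(n)$ states and removable discontinuities. The size bounds are worst-case bounds over pMCs that have a repair.

**Proposition 5.** *Every simple pMC with one parameter and $m$ states has a repair with $O(m^2)$ states.*

*Proof.* Take $A$ and $B$ from Lemma 2 for the face $(0,1)$, and cancel their common power of $z$. After multiplication by $(1-x)^{\deg(A+B)}$, their sum is positive on all of $[0,1]$. Apply Lemma 3. ∎

The following coin drives the examples with more parameters.

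**Example 6.** Let $A=x^2y^2+x^4y$ and $B=x^3y(1-x)+x^5+y^3$. Then $A+B=(x^2+y)(x^3+y^2)$. Lemma 3 gives a coin that terminates unless $x=y=0$, with heads probability
$$\psi(x,y)=\frac{x^2y}{x^3+y^2}\le\frac{\sqrt x}{2}.$$
So $\psi$ tends to $0$ at the origin. Along some arcs it does so more slowly than the distance: for $w=(2,3)$,
$$\operatorname{ord}_w\psi=1<2=\mu(w),\qquad \operatorname{in}_w\psi=\frac{z_x^2z_y}{z_x^3+z_y^2}.$$

## 4 The solution functions of simple pMCs

The main result of this section is:

**Theorem 7.** *A function $f\colon[0,1]^X\to[0,1]$ is the solution function of a simple pMC if and only if the following hold for every face $G$.*

- **(S1)** *The function $f_G$ is rational, $f_G\succeq0$, and $1-f_G\succeq0$.*
- **(S2)** *For every integer weight $w\neq0$, the difference $d=f_G-f_{G_w}$ satisfies $\operatorname{ord}_wd\ge\mu(w)$ or $\operatorname{in}_wd\succ0$.*

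Intuitively, when moving away from a face, $f$ may change by a multiple of the distance in either direction. Any larger change must be upwards, with a subtraction-free leading term.

**Necessity.** We separate the runs that stay among states that are useful on the boundary from all others.

**Lemma 8.** *Let a simple pMC have $m$ states, and let $d=\mathit{sol}_G-\mathit{sol}_{G_w}$. If $\operatorname{ord}_wd<\mu(w)$, then $\operatorname{in}_wd$ is a quotient of non-zero polynomials in the odds with non-negative coefficients and degree at most $2m$.*

*Proof.* Let $F=G_w$, and let $Q$ be the set of non-target states that can reach $T$ in the graph of $F$. Let $R$ be the probability to reach $T$ through states of $Q$ only. On $F$ we have $R=\mathit{sol}$.

At a point of $F$, the transition matrix restricted to $Q$ has spectral radius below $1$. Near that point, $R$ therefore solves a non-singular linear system and is smooth. Hence $\operatorname{ord}_w(R_G-\mathit{sol}_F)\ge\mu(w)$.

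The remainder $J=\mathit{sol}-R$ is the probability to leave $Q\cup T$ first and reach $T$ later. It is the solution function of a simple pMC with $2m$ states, which records in one bit whether $Q\cup T$ has been left. Since $d=(R_G-\mathit{sol}_F)+J_G$, the assumption gives $\operatorname{in}_wd=\operatorname{in}_wJ_G$. Apply Lemma 2 to $J$ and take initial forms. ∎

**Sufficiency.** A chain can never learn that $x_i=0$, but one head proves that $x_i>0$. What it knows about the instantiation is thus a star, which shrinks over time.

**Lemma 9.** *Let $f\colon U_F\to[0,1]$ satisfy (S1) for all $G\ge F$, and (S2) whenever $G_w\ge F$. Then some solution function agrees with $f$ on $U_F$.*

The chain first accepts with a probability $h$ that equals $f$ on $F$ and stays below $f$ on the star. Otherwise, it waits for a toss that rules out $F$, and continues recursively with $(f-h)/(1-h)$. The difficulty is to keep $f-h$ subtraction-free, and this is where (S2) is used. The full proof is in Appendix A.2.

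*Proof of Theorem 7.* Necessity follows from Lemmas 2 and 8. For sufficiency, toss every parameter once. The outcome is a vertex $v$ of the cube, and the instantiation almost surely lies in $U_v$. Continue with the pMC that Lemma 9 provides for $U_v$. ∎

**Example 10.** Take the coin of Example 6 with tails as the target. Its function $1-\psi$ extends continuously, with value $1$ at the origin. For $w=(2,3)$, the difference $d=-\psi$ violates (S2). This pMC has removable discontinuities but no repair.

Lower semi-continuity and (S1) are therefore not sufficient. They do suffice after an arbitrarily small change on the boundary.

**Corollary 11.** *Let $f\colon[0,1]^X\to[0,1]$ be lower semi-continuous and satisfy (S1), and let $0<\theta<1$. Multiplying $f$ by $\theta^c$ on each face with $c$ non-free parameters yields a solution function. If $|X|=1$, then $f$ itself is a solution function.*

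Call $f$ *pointwise Lipschitz* if $f(x)-f(x^\circ)=O(\|x-x^\circ\|)$ as $x\to x^\circ$, for every $x^\circ\in\mathcal P^{\rm wd}$.

**Corollary 12.** *Let $\mathcal M$ have removable discontinuities. Then $\overline{\mathit{sol}}{}^{\mathcal M}$ satisfies (S1). If it is pointwise Lipschitz, then $\mathcal M$ has a repair.*

Both corollaries are proved in Appendix A.3. By Corollary 12 and Lemmas 2 and 3, a polynomial $f$ is a solution function exactly if $f\succeq0$ and $1-f\succeq0$ on the open cube. This is a multivariate counterpart, with cycles allowed, of the theorem on adequate polynomials in [1].

## 5 The cost of continuity in pMCs

This section proves the following lower bound.

**Theorem 13.** *For all $n\ge1$ and $k\ge0$, there is a simple pMC with $k+2$ parameters and $O(n+k)$ states that has a repair, and all of whose repairs have more than $2^{n2^k}$ states. Its non-zero constants are among $1$, $\frac12$ and $\frac1{k+2}$. For $k=0$, a repair changes the solution function at a single point.*

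**Signed coins.** A *signed coin of mean $a$* returns $+1$ with probability $(1+a)/2$ and $-1$ otherwise. Tossing a parameter $v$ gives mean $2v-1$. From means $a$ and $b$, we obtain $-a$ by swapping the exits, $ab$ by multiplying independent outcomes, and $(a+b)/2$ by a fair choice. Each operation increases the size by at most a constant factor.

**The construction.** The parameters are $x,y,v_1,\dots,v_k$. Let $\kappa(v_0,\dots,v_k)$ be a polynomial that is the mean of an acyclic signed coin. We implement each toss of $v_0$ by the coin of Lemma 3 with bias $x^3/(x^3+y^2)$.

The pMC $\mathcal M_\kappa$ first tosses the coin $\psi$. On tails, it accepts with probability $\frac12$. On heads, it accepts if the signed coin returns $+1$. Its solution function is $0$ for $x=y=0$, and elsewhere it is
$$\tfrac12+\tfrac12\,\psi(x,y)\;\kappa\Big(\frac{x^3}{x^3+y^2},v_1,\dots,v_k\Big).$$
The continuous extension exists and has value $\frac12$ for $x=y=0$.

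**Lemma 14.**

1. *If $0<\kappa<1$ on $[0,1]^{k+1}$, then $\mathcal M_\kappa$ has a repair.*
2. *If $\kappa\ne0$ and $\mathcal M_\kappa$ has a repair with $m$ states, then*
$$\frac{z_x^2z_y}{z_x^3+z_y^2}\;\kappa\Big(\frac{z_x^3}{z_x^3+z_y^2},v_1,\dots,v_k\Big)=\frac AB\tag{1}$$
*for non-zero polynomials $A,B$ in the odds with non-negative coefficients and degree at most $2m$.*

*Proof.* (1) A polynomial that is strictly positive on the closed cube is a non-negative combination of products of factors $v_i$ and $1-v_i$ [9]. Apply this to $\kappa$ and $1-\kappa$. Lemma 3 then gives an everywhere terminating coin with heads probability $\kappa$, in which we implement $v_0$ as above. The repair accepts immediately with probability $\frac12$. Otherwise it tosses $\psi$ and then this coin, and accepts on two heads.

(2) Apply Lemma 8 to the repair, the open cube, and $w=(2,3,0,\dots,0)$. Here $d=\psi\kappa/2$ has order $1<\mu(w)$, and its initial form is half the left-hand side of (1). ∎

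*Proof of Theorem 13.* Write $u_i=2v_i-1$ and $\delta=2^{-n}$, and let
$$\kappa=\frac1{k+2}\left[\Big(\frac{u_0}2\Big)^2+\sum_{i=1}^k\Big(\frac{u_{i-1}-u_i^2}2\Big)^2+\Big(\frac{u_k-\delta}2\Big)^2\right].$$
For a signed coin of mean $\delta$, return $+1$ if $n$ fair tosses all show heads, and a fair sign otherwise. Choosing one of the $k+2$ squares uniformly thus gives a signed coin of mean $\kappa$ with $O(n+k)$ states.

Let $\eta=\delta^{2^k}$. If all squares vanished, then $u_0=0$ and $u_0=\eta$, so $\kappa>0$. On the cube, each square is at most $1$ and the first is at most $\frac14$, so $\kappa<1$. By Lemma 14, a repair exists.

Consider any repair with $m$ states. In (1), set $z_x=1$, and choose $v_i\in(0,1)$ with $u_i=\delta^{2^{k-i}}$ for $1\le i\le k$. Then $A$ becomes a non-zero polynomial in $z=z_y$ with non-negative coefficients and degree at most $2m$. The left-hand side becomes a positive constant times
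$$\frac z{1+z^2}\,\big(u_0^2+(u_0-\eta)^2\big),\qquad\text{where } u_0=\frac{1-z^2}{1+z^2}.$$
It vanishes at the complex value $u_0=\eta(1-\mathrm i)/2$, that is, at
$$z^2=\frac{1-u_0}{1+u_0}=\frac{1-\eta^2/2+\mathrm i\eta}{|1+u_0|^2}.$$
This number has argument in $(0,2\eta]$. Hence $A$ has a non-zero root with argument in $(0,\eta]$.

If $2m\eta<\pi$, then at this root all terms of $A$ lie in one sector of angle less than $\pi$, and they cannot sum to zero. Therefore $m\ge\pi/(2\eta)>2^{n2^k}$. ∎

The same construction shows that repairability is hard for coETR, the class of complements of problems reducible to the existential theory of the reals.

**Theorem 15.** *Deciding whether a simple pMC with rational constants has a repair is coETR-hard, even for pMCs with removable discontinuities.*

*Proof.* It is ETR-hard to decide whether rational quadratic polynomials $q_1,\dots,q_r$ have a common root $u$ in the unit ball [12, Lemma 3.9]. With a fresh variable $u'$, consider
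$$\sum_jq_j(u)^2+(\|u\|^2+u'^2-1)^2.$$
Substitute $4v_i-2$ for the $i$-th variable, and scale so that the absolute values of the coefficients sum to $\frac12$. Call the result $\kappa$. It does not depend on $v_0$, and all its real zeros satisfy $v_i\in[\frac14,\frac34]$ for $i\ge1$.

For a signed coin of mean $\kappa$, pick each term with probability equal to the absolute value of its coefficient, and toss its factors. If all show heads, return the sign of the coefficient. In every other case, return a fair sign.

If the $q_j$ have no common root in the ball, then $0<\kappa<1$ on the cube, and $\mathcal M_\kappa$ has a repair. Otherwise, the left-hand side of (1) vanishes at a point with positive odds. No quotient $A/B$ as in Lemma 14 does so, and there is no repair. ∎

## 6 The cost of continuity in pMDPs

Non-determinism avoids the blow-up of Theorem 13: for the pMDP that initially chooses between $\mathcal M_\kappa$ and a fair coin, $\mathit{maxsol}$ is the continuous extension. One binary choice can thus save doubly exponentially many states. For the next family, neither non-determinism nor multiplicative approximation gives a small model.

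**Theorem 16.** *There is an infinite family of simple pMCs, each having a repair, with the following property. If $\mathcal M$ is a member with $m$ states, then every simple pMDP whose $\mathit{minsol}$ or $\mathit{maxsol}$ has the same zeros as $\overline{\mathit{sol}}{}^{\mathcal M}$ has size $2^{m^{\Omega(1)}}$.*

Let $\operatorname{supp}x=\{i : x_i>0\}$, and identify Boolean vectors with sets. The theorem rests on a contrast between two lemmas. Limits at the boundary can evaluate a monotone function using negations, whereas values at the boundary cannot.

**Lemma 17.** *Let $\varphi\colon\{0,1\}^n\to\{0,1\}$ be monotone and non-constant. Suppose that a deterministic branching program with $\ell$ nodes, not necessarily monotone, computes $\varphi$. Then there is a simple pMC with $n$ parameters and $O(n^3\ell)$ states that has a repair and satisfies*
$$\overline{\mathit{sol}}(x)>0\iff\varphi(\operatorname{supp}x)=1\qquad\text{for all }x\in[0,1]^n.$$

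**Lemma 18.** *Consider a simple pMDP of size $s$ on the instantiations $x\in\{0,\frac12\}^n$. The predicates $\mathit{maxsol}(x)>0$ and $\mathit{minsol}(x)>0$ have monotone circuits of size $O(s^2)$ in the input $\operatorname{supp}x$.*

*Proof of Theorem 16.* For even $\nu$, the *odd factor* function takes the edge set of a graph on $\nu$ vertices, and accepts if every connected component has an even number of vertices. It is monotone and non-constant. Since undirected connectivity is in logarithmic space [15], it has branching programs of polynomial size. Its monotone circuits have size $2^{\nu^{\Omega(1)}}$ [14]. Apply Lemmas 17 and 18. ∎

*Proof of Lemma 18.* A transition labelled $x_i$ is present exactly if $i\in\operatorname{supp}x$. All other transitions are always present. Start from $T$, and repeatedly add each state in which some action has a present transition into the current set. After $s$ rounds, this gives the states with positive maximal probability. Requiring such a transition for every enabled action gives the states with positive minimal probability [17, Sect. 10.6]. Each round takes $O(s)$ conjunctions and disjunctions. ∎

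*Proof of Lemma 17.* The pMC is a random walk over Hamming weights.

**The construction.** A *round* tosses $n$ coins with biases $x_1/2,\dots,x_n/2$. A *$j$-sample* repeats rounds until one has exactly $j$ heads, and its outcome is the set of those heads. Deciding whether a given index lies in a fresh $j$-sample takes $O(n^2)$ states.

The chain has levels $-1,0,\dots,n$ and starts at level $0$. Level $-1$ is a sink and level $n$ is the target. At level $j\in\{0,\dots,n-1\}$, it performs two experiments:

1. Run the branching program, answering each query from a fresh $j$-sample.
2. Play one further round.

The chain moves up if the program accepts or the further round has more than $j$ heads. Otherwise it moves down. There are $O(n^3\ell)$ states.

Let $p_j$ be the probability of moving up, and let $r_j=(1-p_j)/p_j$. On the open cube, $p_j>0$. There, the probabilities $\pi_j$ to reach the target from level $j$ satisfy $\pi_{j+1}-\pi_j=r_j(\pi_j-\pi_{j-1})$, with $\pi_{-1}=0$ and $\pi_n=1$. Summing gives
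$$\frac1{\mathit{sol}}=\sum_{i=0}^n\ \prod_{j<i}r_j.\tag{2}$$

**One level.** The probability of exactly $j$ heads is positive whenever $|\operatorname{supp}x|\ge j$. This gives the first of two properties.

(a) The function $p_j$ is smooth near every point with $|\operatorname{supp}x|\ge j$. It is positive if $|\operatorname{supp}x|>j$, and equals $\varphi(\operatorname{supp}x)$ if $|\operatorname{supp}x|=j$.

For $x$ in the open cube, let $S_j(x)$ index the $j$ largest coordinates, with ties broken arbitrarily. A $j$-sample equals a set $S$ of size $j$ with probability proportional to $\prod_{i\in S}x_i/(2-x_i)$. So $S_j(x)$ is a most likely outcome, and has probability at least $2^{-n}$. The program makes at most $\ell$ queries, and the further round has no heads with probability at least $2^{-n}$. With $c=2^{-n(\ell+1)}$, we obtain:

(b) If $\varphi(S_j(x))=1$, then $p_j\ge c$. If $\varphi(S_j(x))=0$, then $1-p_j\ge c$.

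**The limits.** Fix $x^\circ\in[0,1]^n$ with support $S$ of size $s$. Let $x$ tend to $x^\circ$ within the open cube, and let $\varepsilon=\|x-x^\circ\|$. For small $\varepsilon$, we have $S_j(x)\subseteq S$ for $j\le s$, and $S_j(x)\supseteq S$ for $j\ge s$.

Suppose $\varphi(S)=0$, so that $s<n$. By monotonicity and (b), $1-p_j\ge c$ for all $j\le s$. By (a), $p_s=O(\varepsilon)$. The term $i=s+1$ of (2) yields
$$\mathit{sol}(x)\le p_s/c^{s+1}=O(\varepsilon).$$

Suppose $\varphi(S)=1$. By (a), the functions $r_j$ with $j<s$ are smooth near $x^\circ$. If $s<n$, then (a) also gives $r_s=O(\varepsilon)$, while monotonicity and (b) give $r_j\le1/c$ for $j>s$. Thus the terms $i\le s$ of (2) form a smooth function with values at least $1$, and the other terms are $O(\varepsilon)$. So $\mathit{sol}(x)$ is within $O(\varepsilon)$ of a positive limit.

Define $\overline{\mathit{sol}}(x^\circ)$ as the limit in either case. Then $|\mathit{sol}(x)-\overline{\mathit{sol}}(x^\circ)|=O(\varepsilon)$ on the open cube near $x^\circ$. By taking limits, the same bound holds for $\overline{\mathit{sol}}(x)$ at nearby boundary points $x$. Hence $\overline{\mathit{sol}}$ is continuous and pointwise Lipschitz, and it has the stated zeros. Corollary 12 provides a repair. ∎

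**Remark 19.** The number of parameters in Theorem 16 has to grow. By (S1) and continuity, the set where $\overline{\mathit{sol}}$ is positive is a union of stars. Each star is the set where a product of factors $x_i$ and $1-x_i$ is positive. Averaging these products gives a pMC of size $O(|X|3^{|X|})$ with the right zeros.

## 7 Conclusions

We have characterised the solution functions of simple pMCs on the whole well-defined parameter space. Beyond the known condition on each face, lower semi-continuity is sufficient for one parameter. In general it is sufficient only up to an arbitrarily small change on the boundary.

Although graph-preserving and well-defined instantiations are interchangeable for several threshold problems, representing a function on the latter can take doubly exponentially more states. Our bounds concern exact values and zero sets. Additive approximation takes few states: replacing each bias $x$ by $\varepsilon+(1-2\varepsilon)x$ gives continuous solution functions that converge uniformly to the extension as $\varepsilon\to0$.

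We have not proved matching upper bounds on the size of a repair. Furthermore, the functions in our lower bounds are rational. We leave open whether such gaps occur when the extension is a polynomial.

## References

1. T. Winkler, S. Junges, G. A. Pérez, J.-P. Katoen. On the complexity of reachability in parametric Markov decision processes. *CONCUR*, 2019. arXiv:1904.01503.
2. S. Junges, J.-P. Katoen, G. A. Pérez, T. Winkler. The complexity of reachability in parametric Markov decision processes. *J. Comput. Syst. Sci.* 119, 2021.
3. E. Mossel, Y. Peres. New coins from old: computing with unknown bias. *Combinatorica* 25, 2005.
4. R. Paes Leme, J. Schneider. Note on finite-automata Bernoulli factories for rational functions. arXiv:2606.29595, 2026.
5. R. Paes Leme, J. Schneider. Multiparameter Bernoulli factories. arXiv:2202.07216, 2022.
6. R. Niazadeh, R. Paes Leme, J. Schneider. Combinatorial Bernoulli factories. arXiv:2011.03865, 2020.
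7. D. Handelman. Positive polynomials and product type actions of compact groups. *Mem. Amer. Math. Soc.* 320, 1985.
8. V. de Angelis, S. Tuncel. Handelman's theorem on polynomials with positive multiples. In *Codes, Systems, and Graphical Models*, Springer, 2001.
9. D. Handelman. Representing polynomials by positive linear functions on compact convex polyhedra. *Pacific J. Math.* 132, 1988.
10. M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
11. V. Chonev. Reachability in augmented interval Markov chains. *Reachability Problems*, 2019.
12. M. Schaefer. Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*, Springer, 2013.
13. L. Babai, A. Gál, A. Wigderson. Superpolynomial lower bounds for monotone span programs. *Combinatorica* 19, 1999.
14. B. Cavalar, M. Göös, A. Riazanov, A. Sofronova, D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.
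15. O. Reingold. Undirected connectivity in log-space. *J. ACM* 55, 2008.
16. S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
17. C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

## A Full proofs

This appendix contains the proofs deferred from Section 4. "The orthant" always means the open positive orthant.

### A.1 Two positivity lemmas

**Lemma 20.** *Let $p$ be a Laurent polynomial and $B$ a posynomial, with $p+B\ge0$ on the orthant. Suppose that $\operatorname{in}_wp>0$ on the orthant for every real $w$ with $\operatorname{ord}_wp<\operatorname{ord}_wB$. Then $p+\lambda B\succ0$ for every $\lambda>1$.*

*Proof.* Fix $w$. If the two orders differ, then $\operatorname{in}_w(p+\lambda B)$ is the initial form of the summand of smaller order, which is positive. If they agree, taking leading terms in $p+B\ge0$ gives $\operatorname{in}_wp+\operatorname{in}_wB\ge0$. Then $\operatorname{in}_wp+\lambda\operatorname{in}_wB$ is strictly positive, and it is the initial form of $p+\lambda B$. Apply Theorem 1. ∎

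**Lemma 21.** *Let $d$ be a Laurent polynomial divided by a posynomial, let $b\succ0$, and let $\rho$ be a posynomial with constant term $1$. Suppose that every integer $w$ with $\operatorname{ord}_w\rho=0$ satisfies*
$$\operatorname{ord}_wd\ge\operatorname{ord}_wb\quad\text{or}\quad\operatorname{in}_wd\succ0.$$
*Then $d+Kb\rho^N\succ0$ for all sufficiently large integers $K$ and $N$.*

*Proof.* As $\rho-1\succeq0$, it suffices to find one pair $K,N$. Assume $d\ne0$. Multiplying $d$ and $b$ by a common posynomial preserves both the hypothesis and the conclusion. We may therefore assume that $d$ is a Laurent polynomial and $b$ a posynomial.

**Choosing $N$.** Cut the space of weights by the coordinate hyperplanes, and by all hyperplanes $\langle a-a',w\rangle=0$ for distinct exponents $a,a'$ occurring in $d$, $b$ or $\rho$. This gives finitely many closed, pointed, rational cones whose relative interiors partition the space. The three orders are linear on each cone, and $\operatorname{in}_wd$ is constant on its relative interior. Call a cone *bad* if this initial form is not strictly positive on the orthant.

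Let $r$ be an integer generator of an extreme ray of a bad cone, and let $w$ lie in the relative interior of that cone. Then $\operatorname{in}_wd=\operatorname{in}_w(\operatorname{in}_rd)$, so $\operatorname{in}_rd\not\succ0$. Since $\operatorname{ord}_r\rho\le0$, the hypothesis gives $\operatorname{ord}_r\rho<0$ or $\operatorname{ord}_rd\ge\operatorname{ord}_rb$. In both cases, $\operatorname{ord}_rd\ge\operatorname{ord}_r(b\rho^N)$ for large $N$.

Fix an $N$ that works for all these finitely many rays, and let $B=b\rho^N$. By linearity, the inequality holds throughout each bad cone. So every real $w$ satisfies
$$\operatorname{ord}_wd\ge\operatorname{ord}_wB\quad\text{or}\quad\operatorname{in}_wd>0\text{ on the orthant}.\tag{3}$$

**Choosing $K$.** We claim that $d/B$ is bounded below on the orthant. Suppose that $d/B\to-\infty$ along points $z^{(j)}$, and let $y^{(j)}=-\log z^{(j)}$ coordinatewise. Pass to a subsequence on which $\langle a-a',y^{(j)}\rangle$ converges in $[-\infty,\infty]$ for all exponents $a,a'$ occurring in $d$ or $B$.

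Let $V$ be the span of the differences $a-a'$ with a finite limit. The orthogonal projections of $y^{(j)}$ onto $V$ converge to some $y^*$. Let $z^*=\exp(-y^*)$, and let $w$ be the projection of $y^{(j)}$ onto $V^\perp$ for one sufficiently large $j$. Then $\langle a-a',w\rangle$ is zero when the limit is finite, and otherwise has the sign of the limit. Consequently, $(z^{(j)})^{a-a'}$ tends to $0$ if $\langle a-a',w\rangle>0$, and to $(z^*)^{a-a'}$ if $\langle a-a',w\rangle=0$.

Apply (3) to this $w$. In the first case, every monomial of $d$ is bounded along the sequence by a multiple of an initial monomial of $B$, so $d/B$ is bounded. In the second case, $d$ divided by one of its initial monomials $z^a$ tends to $(\operatorname{in}_wd)(z^*)/(z^*)^a>0$, so $d$ is eventually positive. Both cases are contradictions.

Hence $d+K_0B\ge0$ on the orthant for some $K_0>0$. By (3) and Lemma 20, applied to $d$ and $K_0B$, we get $d+KB\succ0$ for every $K>K_0$. ∎

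### A.2 Proof of Lemma 9

Let $I$ and $Z$ index the free and the non-free parameters of $F$. Exchanging $x_i$ with $1-x_i$ inverts $z_i$ and preserves (S1) and (S2). So assume that $F$ fixes all parameters in $Z$ to $0$. On $U_F$, we then have $z_i\in[0,\infty)$ for $i\in Z$, and $z_i\in(0,\infty)$ for $i\in I$.

By (S1), $f_F=A/(A+B)$ for polynomials $A,B$ in the odds of $I$ with non-negative coefficients. We use induction on $|Z|$. If $Z=\emptyset$, Lemma 3 proves the claim. Assume now that $Z\ne\emptyset$.

**Step 1: The first coin.** We construct a coin that terminates on $U_F$. Its heads probability $h$ will be a rational function without poles on $U_F$ such that
$$h_F=f_F,\qquad\text{and}\qquad 1-h_G\succ0,\quad f_G-h_G\succeq0\quad\text{for all }G>F.\tag{4}$$
If $f_F=0$, take $h=0$. Otherwise, for positive integers $K,N$, let
$$\sigma=\sum_{i\in Z}z_i,\qquad \rho=1+\sigma+\sum_{i\in I}(z_i+z_i^{-1}),\qquad h=\frac{f_F}{1+K\sigma\rho^N}.$$
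Then $h=A/(A+B')$ with $B'=B+(A+B)K\sigma\rho^N$. As $A>0$ on $U_F$, clearing negative exponents and applying Lemma 3 gives the coin. The first two conditions of (4) hold because $\sigma$ vanishes on $F$ and is a posynomial on every $G>F$.

For the third condition, we first observe that
$$f_{G_w}\ne0\ \text{ implies }\ \operatorname{ord}_wf_G=0\qquad\text{whenever }G_w\ge F.\tag{5}$$
Indeed, the order is non-negative because $f$ is bounded. If it were positive or infinite, then $f_G-f_{G_w}$ would have order $0$ and initial form $-f_{G_w}$, contrary to (S2). Since $f_F\neq0$, (5) shows that $f_G\ne0$ for all $G\ge F$.

Fix $G>F$. We apply Lemma 21 to $d=f_G-f_F$, $b=\sigma_Gf_G$ and $\rho_G$. Let $w$ be an integer weight with $\operatorname{ord}_w\rho_G=0$. This means that $w_i=0$ for $i\in I$, and that all other entries are non-negative. By (5), or trivially if $w=0$, we have $\operatorname{ord}_wf_G=0$. There are two cases.

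- Some entry $w_i$ with $i\in Z$ is zero. Then $\operatorname{ord}_wb=0\le\operatorname{ord}_wd$.
- All these entries are positive. Then $G_w=F$ and $\operatorname{ord}_wb=\mu(w)$, so (S2) is the required hypothesis.

For large $K$ and $N$, Lemma 21 thus gives
$$(1+K\sigma_G\rho_G^N)(f_G-h_G)=d+Kb\rho_G^N\succ0.$$
There are finitely many faces, so one pair $K,N$ establishes (4).

**Step 2: The remainder.** On $U_F\setminus F$, let $g=(f-h)/(1-h)$. Since $1-g=(1-f)/(1-h)$, condition (4) shows that $g$ satisfies (S1).

For (S2), let $H=G_w>F$. Then
$$g_G-g_H=\frac{f_G-f_H}{1-h_G}+(1-f_H)\Big(\frac1{1-h_H}-\frac1{1-h_G}\Big).$$
The function $1/(1-h)$ is smooth near every point of $H$, so the second summand has order at least $\mu(w)$. The first summand has the order of $f_G-f_H$. If that order is at least $\mu(w)$, we are done. Otherwise,
$$\operatorname{in}_w(g_G-g_H)=\frac{\operatorname{in}_w(f_G-f_H)}{1-h_H}\succ0.$$

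For $i\in Z$, let $F_i$ arise from $F$ by making $x_i$ free. Its star is $\{x\in U_F : x_i>0\}$. By induction, the solution function of some simple pMC $\mathcal M_i$ agrees with $g$ on this star.

**Step 3: The chain.** Toss the coin $h$, and accept on heads. On tails, toss the parameters $x_i$, $i\in Z$, cyclically until one of them shows heads. Then continue with the corresponding $\mathcal M_i$.

On $F$, the waiting never ends, and the acceptance probability is $h=f$. On $U_F\setminus F$, it ends almost surely at an index $i$ with $x_i>0$. The acceptance probability is then $h+(1-h)g=f$. ∎

### A.3 Proofs of Corollaries 11 and 12

*Proof of Corollary 11.* The scaled function satisfies (S1), because $1-\theta^cf=(1-\theta^c)+\theta^c(1-f)$.

For (S2), let $F=G_w$. Up to a positive constant, the difference is $f_G-\theta^jf_F$ with $j\ge1$. If $f_F=0$, it is zero or subtraction-free, and (S2) holds. Otherwise, lower semi-continuity along arcs gives $\operatorname{ord}_wf_G=0$ and $\operatorname{in}_wf_G\ge f_F$ on the orthant.

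Write $\operatorname{in}_wf_G=A/Q$ and $f_F=A'/Q$ with posynomials $A,A',Q$. From $A\ge A'$ it follows that $\operatorname{ord}_vA'\ge\operatorname{ord}_vA$ for every real $v$. Lemma 20, with $p=-A'$, $B=A$ and $\lambda=\theta^{-j}$, yields
$$\operatorname{in}_w(f_G-\theta^jf_F)=(A-\theta^jA')/Q\succ0.$$

Now let $|X|=1$, and consider $f$ itself. The order of $d=f_G-f_{G_w}$ is infinite or a non-negative multiple of $|w|=\mu(w)$. If it is $0$, then $\operatorname{in}_wd$ is the height of the jump. This is a non-zero constant, and it is positive by lower semi-continuity. Both claims now follow from Theorem 7. ∎

*Proof of Corollary 12.* Let $f=\overline{\mathit{sol}}{}^{\mathcal M}$, and let $G$ be the open cube. Lemma 2 gives (S1) on $G$. For any other face $F$, choose $w$ with $G_w=F$. By continuity, $f_F$ is the limit of $f_G$ along arcs of weight $w$. This limit is $0$ or $\operatorname{in}_wf_G$. In the latter case, the initial form depends only on the free parameters of $F$, and setting the other odds to $1$ shows that $f_F\succ0$. The same argument applies to $1-f$, which proves (S1).

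If $f$ is pointwise Lipschitz, then for every face $H$ and every weight $w$, the difference $f_H-f_{H_w}$ is $O(t^{\mu(w)})$ along each arc of weight $w$. So the first alternative of (S2) always holds, and Theorem 7 provides a repair. ∎
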